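\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\act}{\mathcal{A}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\distr}{\mathcal{D}}
\newcommand{\supp}{\mathrm{Supp}}
\newcommand{\post}{\mathsf{Post}}
\newcommand{\full}{\mathsf{Full}}
\newcommand{\limavg}{\mathsf{LimAvg}}
\newcommand{\limavgone}{\limavg_{=1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\alg}{\mathsf{Alg}}

\title{POMDPs with Limit-Average Payoff 1:\\
Deciding Finite-Memory Almost-Sure Winning\\
Takes Deterministic Time $3^{n\pm o(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
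\maketitle

\begin{abstract}
We study the problem of deciding whether a partially observable Markov decision
process (POMDP) has a finite-memory controller that obtains limit-average
payoff~1 with probability~1. Chatterjee and Chmel\'ik showed that it is
EXPTIME-complete. We determine its time complexity on deterministic random
access machines up to a subexponential factor, with no unproved hypothesis.
Let $n$ be the number of states, where states may emit random observations;
if observations are required to be deterministic, let $n$ be the largest number
of states with the same observation. Ignoring polynomial factors, our results are:
(i)~the problem can be solved in time $3^{n+o(n)}$, as can the finite-memory
almost-sure problem for every parity or Streett objective;
(ii)~every deterministic algorithm needs time $3^{n-o(n)}$, even with two
actions, three observations and Boolean rewards; and
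(iii)~for a disjunction of $d\geq 2$ such payoff constraints, the optimal base of
the exponential lies between $d+1$ and $d+2$, so no deterministic algorithm
handles all disjunctions in time $2^{O(n)}$.
\end{abstract}

\section{Introduction}

\noindent{\bf Partially observable Markov decision processes (POMDPs).}
In a POMDP a controller chooses actions, a hidden state changes at random in
response, and the controller sees only an observation emitted by that
state~\cite{KLC98}. Questions about winning with probability~1 are usually
approached through the \emph{belief}, which is the set of states compatible with
the history. A POMDP with $n$ states has at most $2^n$ beliefs. More precisely,
it has at most $2^k$ beliefs per observation, where the \emph{width} $k\leq n$ is the
largest number of states that can emit one observation.

\smallskip\noindent{\bf Limit-average payoff under almost-sure semantics.}
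Given rewards in $[0,1]$, the \emph{qualitative constraint} $\limavgone$
requires the long-run average reward to be~1. Chatterjee and
Chmel\'ik~\cite{CC13} asked when a controller can meet this constraint with
probability~1. They proved that the question is decidable for finite-memory
controllers. They also proved that it becomes undecidable if infinite memory is
allowed, or if the payoff is instead required to exceed $\frac12$. We ask how
fast the decidable case can be solved.

\smallskip\noindent{\bf Previous results.}
The algorithm of~\cite{CC13} takes time $2^{O(|S|+|\act|)}$ for state set $S$ and
action set $\act$. It runs a quadratic fixpoint computation on a product with
$2^{3|S|+|\act|}$ memory elements. The same paper shows that beliefs do not
suffice as memory. Chatterjee, Chmel\'ik and Tracol~\cite{CCT16} solve parity
objectives with $p$ priorities in exponential time, through a memory bound of
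$2^{3p|S|}$, and~\cite{CDNV14} extends EXPTIME-completeness to games.

The hardness proof in~\cite{CC13} comes from Reif's result on safety
games~\cite{Reif84}. Safety can be decided in time linear in the size of the belief
graph, so that proof leaves open whether $\limavgone$ is any harder than the subset
construction. Unconditional time lower bounds have been obtained by
diagonalization for pebble games~\cite{AIK84,Ber13} and for automata
intersection~\cite{Weh25}. They leave a gap in the exponent to the known
algorithms. We know of no published result that determines the base of the
exponential for the problems considered here.

\smallskip\noindent{\bf Our contributions.}
All results concern almost-sure winning with finite-memory strategies, and
deterministic algorithms on a word RAM. They are summarized in
Table~\ref{tab:results}.
\begin{enumerate}
\item \emph{(Upper bound).} We decide $\limavgone$ in time $3^{k+o(k)}$ times a
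polynomial. The same bound holds for every Horn formula over qualitative
constraints. It therefore holds for parity and Streett objectives, whatever the
number of priorities or pairs (Theorem~\ref{thm:upper}).

\item \emph{(Lower bound).} Our main result is that the base~3 cannot be improved.
For every algorithm, every $\varepsilon\in(0,1)$ and all large $n$, some POMDP
with at most $n$ states, two actions and three observations forces the algorithm
to take $(3-\varepsilon)^n$ steps (Theorem~\ref{thm:lower}). The bound is
unconditional. Thus the failure of beliefs observed in~\cite{CC13} has a
computational cost: $\limavgone$ is harder than safety by a factor of
$(3/2)^{n-o(n)}$ at least.

\item \emph{(Disjunctions).} Suppose that a play must satisfy at least one of
$d\geq 2$ qualitative constraints. Then the optimal base is between $d+1$ and
$d+2$. Hence the bound $2^{O(|S|+|\act|)}$ of~\cite{CC13} cannot be extended to
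arbitrary disjunctions, or to Rabin objectives (Corollary~\ref{cor:final}).
\end{enumerate}
Our hard POMDPs use random observations, as in~\cite{KLC98}. In~\cite{CC13} each
state has a single observation. In that model the bounds above hold with the
width as the parameter. Our instances then have up to twice as many states as
their width. In terms of the total number of states in that model, we therefore
prove only that the base for $\limavgone$ is between $\sqrt3$ and~$3$.

\smallskip\noindent{\em Technical contributions.}
The algorithm marks each state as absent from the belief, possibly transient, or
committed to a recurrent class. Recording recurrence is the idea behind the
collapsed strategies of~\cite{CC13,CCT16}, and nested pairs of subsets go back to
Miyano and Hayashi~\cite{MH84}. We show that these three marks suffice for any Horn
formula, and that a winning strategy can be found by deleting edges from a sparse
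graph. We perform the deletions with a decremental algorithm for strongly
connected components~\cite{BCK24}, following the approach of~\cite{CDHS19} for
fully observable MDPs.

For the lower bound we make each hidden state store a ternary digit through these
same marks. The difficulty is that a transition can test whether a state is
possible, but cannot test whether it is recurrent. We let the controller announce
the digits. A balanced code ensures that false announcements, if they persist, join
two parts of the Markov chain into one losing recurrent class.

To lose nothing in the exponent, we must simulate about $2^b$ steps of a RAM by a
game whose positions have only $b+o(b)$ bits. The classical simulation by
alternation~\cite{CKS81} loses a constant factor here. We use the idea of Heath,
Kolesnikov and Ostrovsky~\cite{HKO23} and Heath~\cite{Hea23}, who simulate RAMs by
cyclic circuits of nearly linear size, using read-once memory and an online routing
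network. We also need the wires of the circuit to be computable in place, so we
give a complete proof of the version we use.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Objective & Upper bound & Lower bound\\
\midrule
$\limavgone$ & $3^{k+o(k)}$ & $3^{k-o(k)}$\\
coB\"uchi, parity, Streett & $3^{k+o(k)}$ & $3^{k-o(k)}$\\
Disjunction of $d\geq2$ constraints; Rabin with $d\geq 2$ pairs
 & $(d+2)^{k+o(k)}$ & $(d+1)^{k-o(k)}$\\
\bottomrule
\end{tabular}
\caption{Deterministic time for finite-memory almost-sure winning at width $k$,
for fixed $d$ and up to polynomial factors. With random observations, $k$ can be
replaced by the number of states.}
\label{tab:results}
\end{table}

\section{Definitions}

\noindent{\bf Notations.}
We write $\distr(X)$ for the probability distributions on a finite set $X$, and
$\supp(f)$ for the support of $f$. Logarithms are to base~2.

\begin{definition}[POMDP]
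A \emph{POMDP} $G=(S,\act,\delta,\obs,\gamma,s_0)$ consists of finite sets of
states $S$, actions $\act$ and observations $\obs$, a transition function
$\delta:S\times\act\to\distr(S)$, an observation function
$\gamma:S\to\distr(\obs)$, and an initial state $s_0$. Whenever a state $s$ is
entered, an observation is drawn from $\gamma(s)$. The POMDP has
\emph{deterministic observations} if every $\gamma(s)$ is a point mass.
Let $S_o=\{s\mid\gamma(s)(o)>0\}$. The \emph{width} of $G$ is $k=\max_o|S_o|$.
\end{definition}

For $U\subseteq S$, an action $a$ and an observation $o$, let
\[
\post(U,a,o)=S_o\cap\bigcup_{s\in U}\supp(\delta(s,a)).
\]

\noindent{\bf Strategies.}
As in~\cite{CC13}, a \emph{finite-memory strategy}
$\sigma=(\sigma_u,\sigma_n,M,m_0)$ has a finite memory set $M$ and an initial memory
$m_0$. In memory $m$ it draws an action $a$ from $\sigma_n(m)\in\distr(\act)$.
On seeing the next observation $o$, it draws the new memory from
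$\sigma_u(m,o,a)\in\distr(M)$. This defines a probability measure on \emph{plays}
$s_0a_0s_1a_1\cdots$.

\smallskip\noindent{\bf Objectives.}
For a reward function $r:S\times\act\to[0,1]$, the payoff of a play is
\[
\limavg(r)=\liminf_{T\to\infty}\frac1T\sum_{t<T}r(s_t,a_t).
\]
A \emph{specification} consists of reward functions $r_1,\dots,r_h$ and a Boolean
formula $\varphi$ in variables $\xi_1,\dots,\xi_h$. We identify a truth assignment
with the set of indices of its true variables. A play satisfies the specification
if $\{j\mid\limavg(r_j)=1\}$ is a model of $\varphi$. The objective $\limavgone$ is
the case $\varphi=\xi_1$. A strategy is \emph{almost-sure winning} if the
specification holds with probability~1.

A \emph{Horn formula} is a conjunction of clauses that each have at most one
positive literal. Its models are closed under intersection. Given a set of indices,
unit propagation finds in polynomial time the least model containing it, or reports
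that there is none.

\smallskip\noindent{\bf Markov chains under finite-memory strategies.}
Fix $\sigma$. A \emph{node} is a pair $v=(m,Y)$ of a memory element and a nonempty
set of states, called its \emph{belief}. The \emph{node graph} has an edge
$(m,Y)\xrightarrow{a,o}(m',Y')$ whenever $a\in\supp(\sigma_n(m))$,
$Y'=\post(Y,a,o)\neq\emptyset$ and $m'\in\supp(\sigma_u(m,o,a))$. We keep only the
nodes reachable from $v_0=(m_0,\{s_0\})$.

The pair $(s,v)$ of the current state and node evolves as a finite Markov chain
$G_\sigma$. Its transitions are $(s,v)\xrightarrow{a,o}(s',v')$, where
$v\xrightarrow{a,o}v'$ and $s'\in\post(\{s\},a,o)$. We call $(s,a)$ the \emph{tag} of
such a transition. By induction along paths of the node graph, $(s,v)$ is reachable
in $G_\sigma$ iff $s$ belongs to the belief of $v$. We keep only these pairs.
A \emph{recurrent class} is a bottom strongly connected component (SCC).
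For $X\subseteq S\times\act$ let
\[
\full(X)=\{j\mid r_j(s,a)=1\text{ for all }(s,a)\in X\}.
\]
For a walk or an SCC $C$, we write $\full(C)$ for $\full$ of the set of tags in $C$.

With probability~1, a finite Markov chain enters a recurrent class and then takes
each transition of that class with positive limit frequency. Each reachable
recurrent class is entered with positive probability. This gives the following lemma.

\begin{lemma}\label{lem:chain}
A finite-memory strategy $\sigma$ is almost-sure winning iff $\full(C)$ is a model
of $\varphi$ for every recurrent class $C$ of $G_\sigma$.
\end{lemma}

\begin{remark}\label{rem:omega}
For $E\subseteq S$, let $\xi_E$ be the variable of the reward that is $0$ on $E$ and
$1$ elsewhere. Under a finite-memory strategy, $\xi_E$ is almost surely equivalent
to the \emph{coB\"uchi} condition that $E$ is visited finitely often.
A \emph{Streett} objective is then a conjunction of clauses $\xi_F\to\xi_E$.
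A \emph{parity} objective, whose states of priority $p$ form the set $E_p$, is the
conjunction over odd $p$ of $(\bigwedge_{p'<p}\xi_{E_{p'}})\to\xi_{E_p}$.
Both are Horn formulas. A \emph{Rabin} objective with $d$ pairs is a disjunction of
$d$ Horn formulas $\xi_E\wedge\neg\xi_F$.
\end{remark}

\noindent{\bf Model of computation.}
An \emph{algorithm}, or \emph{program}, is a deterministic word RAM. It has finitely
many registers and a memory of $2^w$ words of $w$ bits, where $w$ is any fixed
polynomial in the input length. The memory is initially zero apart from the input.
The instructions are loads, stores, conditional jumps, and any fixed finite set of
polynomial-time computable operations on words. Each costs one step. This generous
model strengthens the lower bound; the upper bound needs only the usual
instructions. POMDPs and rewards are given as tables of rational numbers.

\section{Upper Bound for Finite-memory Strategies}

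In this section we fix a POMDP of width $k$ and a formula
$\varphi=\psi_1\vee\dots\vee\psi_d$, where each $\psi_i$ is Horn. We first
characterize winning in terms of a graph whose size is $(d+2)^k$ times a
polynomial. We then test the characterization in almost linear time.

\subsection{Characterization of winning}

\noindent{\bf Labelings and moves.}
A \emph{labeling} is a map $\lambda:Y\to\{0,1,\dots,d\}$ whose domain $Y$ is a
nonempty subset of some $S_o$. There are at most $|\obs|(d+2)^k$ labelings.
Intuitively, a label $i>0$ commits a state to a recurrent class that satisfies
$\psi_i$, and the label $0$ makes no commitment. Let $\lambda_0$ have domain
$\{s_0\}$ and value~$0$. There are two kinds of \emph{moves} at $\lambda$.
\begin{itemize}
\item The \emph{action move} $(\lambda,a)$ exists if no two states with different
positive labels have a common successor under $a$. It has a successor labeling
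$\lambda^{a,o}$ with domain $\post(Y,a,o)$ for each $o$ for which this set is
nonempty. A state gets label $i>0$ in $\lambda^{a,o}$ if it is an $a$-successor of a
state labeled $i$. All other states get label~$0$.
\item The \emph{commit move} $(\lambda,s,i)$ exists if $\lambda(s)=0$ and $i>0$. Its
only successor is $\lambda[s\mapsto i]$.
\end{itemize}

\noindent{\bf The graph of a set of moves.}
For a set $\W$ of moves, the multigraph $H(\W)$ has a vertex $(s,\lambda)$ for each
labeling $\lambda$ and each $s$ in its domain. The label of this vertex is
$\lambda(s)$. An action move $(\lambda,a)\in\W$ contributes an \emph{action edge}
$(s,\lambda)\to(s',\lambda^{a,o})$, with tag $(s,a)$, for all $s$, $o$ and
$s'\in\post(\{s\},a,o)$. A commit move of $\W$ from $\lambda$ to $\lambda'$
contributes an untagged edge $(s,\lambda)\to(s,\lambda')$ for every $s$ in the domain.
Positive labels are preserved along all edges.

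A labeling is \emph{active} if $\W$ contains a move at it.

\begin{definition}
A set $\W$ of moves is \emph{good} if the following hold in $H(\W)$.
\begin{enumerate}
\item[(G1)] All successors of moves in $\W$ are active.
\item[(G2)] If $\lambda$ is active, then every vertex $(s,\lambda)$ can reach a vertex
with a positive label.
\item[(G3)] Every action edge that leaves a vertex with label $i>0$ lies on a closed
walk $X$ such that $\full(X)$ is a model of $\psi_i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:togood}
If there is a finite-memory almost-sure winning strategy, then $\lambda_0$ is active
in some good set.
\end{lemma}
\begin{proof}
Let $\sigma$ be such a strategy. By Lemma~\ref{lem:chain}, we can choose for each
recurrent class $C$ of $G_\sigma$ an index $i(C)$ such that $\full(C)$ is a model of
$\psi_{i(C)}$. For a node $v$, define a labeling $\lambda_v$ on its belief: put
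$\lambda_v(s)=i(C)$ if $(s,v)$ lies in a recurrent class $C$, and $\lambda_v(s)=0$
otherwise.

Consider an edge $v\xrightarrow{a,o}v'$ of the node graph. Recurrent classes are
disjoint and closed under transitions. Hence the move $(\lambda_v,a)$ exists, and
$\lambda_{v'}$ agrees with $\lambda_v^{a,o}$ wherever the latter is positive. These two
labelings have the same domain, so a possibly empty sequence of commit moves leads
from $\lambda_v^{a,o}$ to $\lambda_{v'}$. Let $\W$ contain the action move and such a
sequence for every edge of the node graph. If $\lambda_0\neq\lambda_{v_0}$, add the
commit move between them.

Then $\lambda_0$ is active and (G1) holds. Every transition $(s,v)\to(s',v')$ of
$G_\sigma$ yields a walk from $(s,\lambda_v)$ to $(s',\lambda_{v'})$, consisting of an
action edge with the same tag followed by untagged edges.

For (G2), follow commit edges to a vertex $(s,\lambda_v)$. Then follow the image of a
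path in $G_\sigma$ from $(s,v)$ to a recurrent class. For (G3), an action edge leaving
a vertex with label $i>0$ is the first edge of the image of a transition in some
recurrent class $C$ with $i(C)=i$. Take the image of a closed walk that uses every
transition of $C$.
\end{proof}

\begin{lemma}\label{lem:fromgood}
If $\lambda_0$ is active in a good set $\W$, then there is an almost-sure winning
strategy whose memory elements are the active labelings.
\end{lemma}
\begin{proof}
The strategy starts at $\lambda_0$ and repeatedly draws a uniformly random move of
$\W$ at the current labeling. A commit move changes the labeling and takes no time.
An action move $(\mu,a)$ plays $a$ and passes to $\mu^{a,o}$ on observation $o$.
By (G1) a move is always available, and at most $k$ commit moves occur in a row.
This is a finite-memory strategy: $\sigma_n(\lambda)$ is the law of the action in the
first action move $(\mu,a)$ drawn from $\lambda$, and $\sigma_u(\lambda,o,a)$ is the law
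of $\mu^{a,o}$ conditional on that action being $a$.

The pair of the state and the labeling is a finite Markov chain whose transitions are
the edges of $H(\W)$. Let $C$ be a reachable recurrent class. By (G2) it contains a
vertex with a label $i>0$, and so all its vertices have label $i$. It also contains an
action edge. For each action edge $e$ of $C$, the closed walk $X_e$ given by (G3) lies
within $C$. Therefore
\[
\full(C)=\bigcap_e\full(X_e).
\]
This set is a model of $\psi_i$, because $\psi_i$ is Horn. On almost every play that
enters $C$, it is exactly the set of $j$ with $\limavg(r_j)=1$.
\end{proof}

\subsection{Computational complexity}

\noindent{\bf The algorithm.}
Start with the set $\W$ of all moves, and apply the following rules while one of them
deletes something.
\begin{enumerate}
\item[(D1)] Delete a move that has an inactive successor.
\item[(D2)] If a vertex $(s,\lambda)$ cannot reach a vertex with a positive label,
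delete all moves at $\lambda$.
\item[(D3)] Let $e$ be an action edge with tag $(s,a)$ that leaves a vertex with label
$i>0$. Delete the move of $e$ unless all of the following hold: $e$ lies inside an SCC
$C$ of $H(\W)$; some model of $\psi_i$ contains $\full(C)$; and the least such model
$T_C$ satisfies $T_C\subseteq\full(\{(s,a)\})$.
\end{enumerate}
Answer yes iff $\lambda_0$ is active at the end.

\begin{lemma}\label{lem:delete}
The final set $\W$ is good and contains every good set.
\end{lemma}
\begin{proof}
Suppose that a good set $\W'$ is contained in the current set. By (G1) and (G2), rules
(D1) and (D2) delete no move of $\W'$. Let $e$ be an edge as in (D3) whose move is in
$\W'$, and let $X$ be its closed walk from (G3). Then $X$ lies in an SCC $C$ of the
current graph, and $\full(X)$ is a model of $\psi_i$ containing $\full(C)$. Hence
$T_C\subseteq\full(X)\subseteq\full(\{(s,a)\})$, and $e$ causes no deletion.
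So $\W'$ survives.

At the end, (G1) and (G2) hold because (D1) and (D2) do not apply. An action edge
leaving a vertex with label $i>0$ lies in an SCC $C$, all of whose vertices have
label~$i$. Since (D3) applies to no edge of $C$, we have $T_C\subseteq\full(C)$.
Thus $\full(C)=T_C$ is a model of $\psi_i$, and a closed walk through all edges of $C$
establishes (G3).
\end{proof}

Recomputing the SCCs after each deletion would square the running time. We avoid this
with the following result.

\begin{theorem}[van den Brand et al.~{\cite[Theorem~1.8 and Corollary~1.9]{BCK24}}]
\label{thm:scc}
For a directed graph with $N$ edges that undergoes edge deletions, there are
deterministic algorithms that explicitly maintain the SCCs, and the set of vertices
reachable from a fixed vertex, in total time
$N\cdot e^{O((\log N)^{5/6}\log\log N)}=N^{1+o(1)}$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
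Given a POMDP of width $k$ and a specification that is a disjunction of $d$ Horn
formulas, one can decide whether a finite-memory almost-sure winning strategy exists.
For every $\varepsilon>0$, the algorithm runs in time $(d+2)^{(1+\varepsilon)k}$ times a
polynomial in the input length.
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:togood}--\ref{lem:delete}. We ignore
polynomial factors in the rest of the proof. The initial graph has size
$N\leq(d+2)^k$ and can be built within the same bound. Subdivide every edge by a new
middle vertex. An edge then lies inside an SCC iff its middle vertex is in a component
with more than one vertex.

For (D1), keep for each labeling the number of its remaining moves and the list of
moves of which it is a successor. For (D2), apply Theorem~\ref{thm:scc} to the reversed
graph, with a new source joined to all vertices with a positive label.

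For (D3), maintain the SCCs by Theorem~\ref{thm:scc}. For each component keep its size
and a doubly linked list of its middle vertices that belong to remaining action edges
leaving a positive label. For each $j$ keep also the sublist of those whose tag has
$r_j<1$. The empty sublists determine $\full(C)$. So a component can be tested for
(D3), and an offending edge found, in polynomial time. Test every component initially
and whenever its data change. The data change only when an edge is deleted or a vertex
is assigned to another component. Since the components are maintained explicitly, this
happens at most $N^{1+o(1)}$ times.
\end{proof}

\section{Simulation of Programs by Queue Games}

In this section we simulate $2^b/b^{O(1)}$ steps of a program by a game that stores
$b+o(b)$ bits of data. Fix a program $P$. We consider inputs $(1^b,y)$, where $y$ is a
bit string with $|y|\leq\log b$. All statements are for sufficiently large $b$.
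The first two subsections adapt ideas of~\cite{HKO23,Hea23}.

\subsection{Read-once memory}

\begin{lemma}\label{lem:records}
There are a constant $c_P$ and polynomial-time functions $\mathsf{init}$,
$\mathsf{addr}$ and $\mathsf{step}$ with the following property. The equations
\[
z_0=\mathsf{init}(1^b,y),\qquad
\alpha(t)=\mathsf{addr}(z_t)\in\{0,\dots,t\}\cup\{\bot\},\qquad
z_{t+1}=\mathsf{step}(z_t,z_{\alpha(t)}),
\]
where $z_\bot$ is the empty string, define \emph{records} $z_0,\dots,z_{2^b-1}$ of
length $b^{O(1)}$ such that:
\begin{enumerate}
\item $\alpha$ is injective on $I=\{t<2^b\mid\alpha(t)\neq\bot\}$; and
\item the first bit of $z_{2^b-1}$ is $1$ iff $P$ accepts $(1^b,y)$ within
$2^b/b^{c_P}$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Represent the memory of $P$ as a binary trie of depth $w=b^{O(1)}$. A leaf holds a word
and an inner vertex holds two pointers. Each record has room for one trie vertex.
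A pointer is either the index of a record or a null value, which stands for an all-zero
subtree. The record $z_t$ also holds $t$, the input, the registers and program counter
of $P$, a step counter, a pointer to the root, and scratch space for one root-to-leaf
path.

To perform a load or a store, read the vertices on the relevant path one at a time into
the scratch space. A null pointer requires no read. Then write fresh copies of the
$w+1$ path vertices, from the leaf upwards, into the next $w+1$ records, adjusting the
pointers and, for a store, the leaf. Between accesses, the vertices of the current trie
occupy distinct records that have never been read through $\alpha$. Each vertex that is
read is replaced. This proves the first item.

Begin by storing the input in the trie. Each step of $P$ then uses $O(w)$ records.
For large enough $c_P$, fewer than $2^b-1$ records suffice for
$\lfloor2^b/b^{c_P}\rfloor$ steps. When $P$ halts or reaches this limit, put the
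outcome in the first bit and idle with $\alpha(t)=\bot$.
\end{proof}

\subsection{Routing the reads}

A game cannot hold both $t$ and $\alpha(t)$, since that takes $2b$ bits. We therefore
connect them by a route along which one bit changes at a time, with different routes
kept disjoint. We identify the numbers below $2^b$ with $b$-bit strings.

For $t\in I$ let $p_0(t)=t$. For $1\leq\ell\leq b$, the string $p_\ell(t)$ consists of the
$\ell$ leading bits of $\alpha(t)$, followed by the number of $t'\in I$ with $t'<t$ for
which $\alpha(t')$ has the same $\ell$ leading bits. This number fits in $b-\ell$ bits
because $\alpha$ is injective. Each $p_\ell$ is injective, and $p_b(t)=\alpha(t)$.

For $0\leq\ell<b$, let $\theta_\ell(t)$ be the $(\ell+1)$-th leading bit of $\alpha(t)$.
For $0\leq j\leq b$, let $p_{\ell,j}(t)$ be $p_\ell(t)$ with its $j$ lowest bits replaced by
those of $p_{\ell+1}(t)$. Thus $p_{\ell,0}=p_\ell$ and $p_{\ell,b}=p_{\ell+1}$. The next lemma
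is the familiar fact that order-preserving packing on a butterfly network has no
collisions.

\begin{lemma}\label{lem:disjoint}
For all $\ell$ and $j$, the map $t\mapsto(\theta_\ell(t),p_{\ell,j}(t))$ is injective on $I$.
\end{lemma}
\begin{proof}
The strings $p_\ell(t)$ and $p_{\ell+1}(t)$ share their $\ell$ leading bits. So for
$j\geq b-\ell$ we have $p_{\ell,j}=p_{\ell+1}$, which is injective.

Let $j<b-\ell$, and suppose that $t<t'$ have the same image. Then $\alpha(t)$ and
$\alpha(t')$ share $\ell+1$ leading bits, and
\[
0<p_{\ell+1}(t')-p_{\ell+1}(t)\leq p_\ell(t')-p_\ell(t)<2^j .
\]
Indeed, the first difference counts the times in $[t,t')$ whose address has those
$\ell+1$ leading bits, and the second counts a superset of these times. The last
inequality holds because $p_\ell(t)$ and $p_\ell(t')$ agree outside their $j$ lowest bits.
But $p_{\ell+1}(t)$ and $p_{\ell+1}(t')$ are congruent modulo $2^j$, a contradiction.
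\end{proof}

\noindent{\bf The network.}
A \emph{cell} is named by a \emph{type} and a $b$-bit \emph{index} $x$. The cells are
\[
Z(x),\qquad E_\ell(x)\ \ (0\leq\ell\leq b),\qquad
C_\ell(x),\ \ F_{\ell,j,\theta}(x)\ \ (0\leq\ell<b,\ 0\leq j\leq b,\ \theta\in\{0,1\}),
\]
together with a \emph{twin} $\overline K$ of each $E$-cell or $F$-cell $K$. There are
$O(b^2)$ types. The \emph{route} of $t\in I$ visits $E_0(p_0(t)),\dots,E_b(p_b(t))$ in
order. Between $E_\ell$ and $E_{\ell+1}$ it passes through
$F_{\ell,j,\theta_\ell(t)}(p_{\ell,j}(t))$ for $j=0,\dots,b$. Distinct routes are disjoint by
Lemma~\ref{lem:disjoint}, so the following \emph{intended values} are well defined.
\begin{itemize}
\item For every $t$, the cell $Z(t)$ has value $z_t$ and $E_0(t)$ has value $\alpha(t)$.
\item On the route of $t$, the $E$-cells have value $\alpha(t)$, and the $F$-cells of level
$\ell$ have value $(\alpha(t),p_{\ell+1}(t))$. The twins of all these cells have value
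$z_{\alpha(t)}$.
\item The cell $C_\ell(x)$ has value $(n_0,n_1)$. Here $n_\theta$ counts the $t\in I$ such
that $\theta_\ell(t)=\theta$, $p_\ell(t)<x$, and $p_\ell(t)$ shares its $\ell$ leading bits
with $x$.
\end{itemize}
Note that $p_{\ell+1}(t)$ consists of the $\ell+1$ leading bits of $\alpha(t)$, followed by
the count $n_{\theta_\ell(t)}$ from $C_\ell(p_\ell(t))$.

The name and value of a cell on a route determine the next cell, to which we say it
\emph{points}. For $\ell<b$, a cell $E_\ell(x)$ holding an address points to
$F_{\ell,0,\theta}(x)$, where $\theta$ is the $(\ell+1)$-th leading bit of the address.
For $j<b$, a cell $F_{\ell,j,\theta}(x)$ holding $(\alpha,p)$ points to
$F_{\ell,j+1,\theta}(x')$, where $x'$ is $x$ with its $(j+1)$-th lowest bit copied from $p$.
Finally, $F_{\ell,b,\theta}(x)$ points to $E_{\ell+1}(x)$.

All cells start empty, and the following rules are applied exhaustively. The cells whose
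values a rule uses are its \emph{premises}. A rule applies only when they are filled.
\begin{enumerate}
\item[(R1)] Fill $Z(0)$ with $z_0$. Fill $E_0(x)$ with $\mathsf{addr}$ of the value of $Z(x)$.
\item[(R2)] If the $b-\ell$ lowest bits of $x$ are zero, fill $C_\ell(x)$ with $(0,0)$.
Otherwise copy the value of $C_\ell(x-1)$, adding~1 to $n_\theta$ if $E_\ell(x-1)$ holds an
address whose $(\ell+1)$-th leading bit is $\theta$. In this second case both cells are
premises.
\item[(R3)] If $K$ points to $K'$, fill $K'$ from the value of $K$. When $K=E_\ell(x)$,
use also $C_\ell(x)$ to compute $p_{\ell+1}$ as above.
\item[(R4)] If $E_b(x)$ is filled, copy $Z(x)$ to its twin. If $K$ points to $K'$, copy
$\overline{K'}$ to $\overline K$.
\item[(R5)] Let $x\geq1$, and let $Z(x-1)$ hold $z$. Fill $Z(x)$ with
$\mathsf{step}(z,z')$, where $z'$ is the empty string if $\mathsf{addr}(z)=\bot$, and is
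the value of $\overline{E_0(x-1)}$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:network}
A cell can only be filled with its intended value, and every cell $Z(t)$ gets filled.
\end{lemma}
\begin{proof}
Each rule produces the intended value when its premises hold their intended values.
This gives the first claim.

For the second, we show by induction on $t$ that $Z(t)$, $E_0(t)$ and $C_0(t)$ get
filled, and, if $t\in I$, so do the cells on the route of $t$, their twins, and the cells
$C_\ell(p_\ell(t))$. The first three cells are filled by (R5), (R1) and (R2), using the
induction hypothesis. For $1\leq\ell<b$, either the $b-\ell$ lowest bits of $p_\ell(t)$ are
zero, or $p_\ell(t)-1=p_\ell(t')$ for an earlier $t'\in I$. In both cases (R2) fills
$C_\ell(p_\ell(t))$. Now (R3) fills the route. Since $\alpha(t)\leq t$, the cell
$Z(\alpha(t))$ is filled, and (R4) fills the twins in reverse order.
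\end{proof}

\subsection{From the network to a game}

We view an alternating Turing machine as a game between Prover and Refuter, in which
Prover loses all infinite plays.

\begin{lemma}\label{lem:alt}
There is an alternating Turing machine with two binary tapes that has the following
property. Start it with zeros on the first tape, and with an $O(\log b)$-bit encoding of
$(b,y)$, independent of $P$, on the second. Then it uses $b$ positions of the first tape
and $O(\log b)$ of the second, and Prover wins iff $P$ accepts $(1^b,y)$ within
$2^b/b^{c_P}$ steps.
\end{lemma}
\begin{proof}
A rule that fills a cell with index $x$ has at most two premises. The index of each is
$x$, or $x-1$, or $x$ with one bit flipped. So, given the cell, a \emph{rule instance} is
described by $O(\log b)$ bits: the rule, the types of the premises, and the operations
that produce their indices.

Pad all values to a common length $b^{O(1)}$. One polynomial-time function takes
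$(1^b,y)$, the name of a cell, a rule instance and the values of the premises. It returns
a flag saying whether this is a valid application of the rule, together with the
resulting value. By the standard tableau construction, this function has Boolean
circuits of size $b^{O(1)}$ and fan-in two whose gates can be computed in space
$O(\log b)$.

A \emph{claim} states that a cell $K$ gets filled and that a specified bit of its value
is $0$, or is $1$. The machine keeps the index of $K$ on the first tape and everything
else on the second. The initial claim is that the first bit of $Z(2^b-1)$ is~$1$.
To defend a claim, Prover chooses a rule instance. Refuter then has two options.
\begin{enumerate}
\item Refuter selects a premise. Prover states its first bit, and this becomes the new
claim.
\item Refuter selects one of two assertions about the circuit: that the flag is~$1$, or
that the relevant output bit is as claimed. To defend an assertion about a gate, Prover
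states values of its inputs that justify it, and Refuter selects one of them. The play
eventually reaches an input of the circuit. If it is a bit of a premise, the assertion
becomes the new claim. Otherwise the machine checks it directly and halts.
\end{enumerate}
Passing to a premise changes the first tape in place, so the space bounds hold.

Prover wins from a true claim by choosing the rule instance that first filled $K$ and
answering truthfully. Each new claim then concerns a cell that was filled earlier.
Conversely, suppose that Prover has a winning strategy from a claim. Its tree of plays is
finite by K\"onig's lemma, and we use induction on its height. By the first option, all
premises get filled. All assertions about circuit inputs that arise in the second option
are true, and hence so are the assertions about gates. The rule therefore applies, and
the claim is true. The result follows from Lemmas~\ref{lem:records}
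and~\ref{lem:network}.
\end{proof}

\begin{definition}[Queue game]
A \emph{queue game} $\Q$ over an alphabet $\Gamma$ has a finite set $Q$ of modes, an
initial mode $q_{\mathrm{in}}$, and a nonempty finite list of \emph{instructions}
$(q,g,g',q_0,q_1)\in Q\times\Gamma^2\times Q^2$. In a \emph{position}
$(q,g_1\cdots g_L)$, the controller chooses an instruction with first component $q$ and
with $g=g_1$, and loses if there is none. The opponent chooses $o\in\{0,1\}$, and the next
position is $(q_o,g_2\cdots g_Lg')$. The controller wins all infinite plays.
\end{definition}

For $\beta\geq1$ let $\Gamma_\beta=\{0,1\}^{\beta+2}$. A letter holds $\beta$ data bits and
two marker bits. Define a word $u(b,y)$ over $\Gamma_\beta$ of length
\[
L=\lceil b/\beta\rceil+\lceil\sqrt b\,\rceil
\]
as follows. Its first $\lceil b/\beta\rceil$ letters hold zeros. The others hold the
encoding of $(b,y)$ followed by zeros. Both markers are set in the first letter of each
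of the two parts, and nowhere else. This word does not depend on $P$.

\begin{theorem}[Simulation]\label{thm:queue}
For every program $P$ and every $\beta\geq1$ there is a queue game $\Q$ over
$\Gamma_\beta$ such that, for all large $b$ and all $y$ with $|y|\leq\log b$, the
controller wins from $(q_{\mathrm{in}},u(b,y))$ iff $P$ does not accept $(1^b,y)$ within
$2^b/b^{c_P}$ steps.
\end{theorem}
\begin{proof}
The two parts of the word hold the two tapes of the machine of Lemma~\ref{lem:alt}.
For large $b$ they are long enough. One marker shows where a tape begins, and the other
shows the letter under its head. The mode stores the state of the machine and the offset
of each head within its letter. It also buffers one extra letter, initially zero, so that
two neighbouring letters are available while the queue rotates. One rotation reads the
scanned bits, and a second rewrites them and moves the heads.

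The controller makes Refuter's choices by selecting instructions. The opponent makes
Prover's choices, which we may take to be binary. If Prover wins, the game enters a mode
with no instruction. If the machine halts with a win for Refuter, the queue rotates
forever.
\end{proof}

\section{Lower Bound for Finite-memory Strategies}

We now encode a queue game in a POMDP so that each hidden state stores one of $d+1$
symbols, where $d\geq2$. The case $d=2$, with one small change, gives the bound for
$\limavgone$. We then apply the encoding to a program that runs the given algorithm.

\subsection{From queue games to POMDPs}

Let $B$ be a multiple of $d+1$. A \emph{balanced code} is an injective map
$\kappa:\Gamma\to\{0,1,\dots,d\}^B$ such that each symbol occurs exactly $B/(d+1)$ times in
each codeword. We call the symbols $1,\dots,d$ \emph{colours}. The symbol $0$ will mean
that a state is absent from the belief.

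\smallskip\noindent{\bf Reduction.}
Let $\Q$ be a queue game over $\Gamma$ with instructions numbered $0,\dots,J-1$, and let
$u=u_1\cdots u_L$ with $L\geq2$. The POMDP $G(\Q,u)$ has actions $\tick$ and $\go$, and
observations $0$, $1$ and $\#$. Intuitively, the controller executes instruction $e$ by
playing $\tick^e\,\go$. The observation after $\go$ is the opponent's choice, and the
observation $\#$ restarts the queue game.

In the following, $c$ ranges over colours, $q\in Q$, $0\leq e<J$, $o\in\{0,1\}$ and
$1\leq j\leq B$. The states are:
\begin{itemize}
\item the initial state $s_0$, a \emph{sink} $\rho_0$, and \emph{restart states}
$\rho_1,\dots,\rho_d$, all of which emit $\#$;
\item \emph{control states} $\langle c,q,e,o\rangle$, which emit $o$;
\item \emph{data states} $[i,j]$ for $2\leq i\leq L$, and \emph{head states} $[1,j,e]$, which
emit $0$ or $1$ with probability $\frac12$ each.
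\end{itemize}
Each transition is uniform over the successors listed below, where a successor $[1,j]$
means $[1,j,0]$. In all cases not listed, the only successor is $\rho_0$. In particular
$\rho_0$ is absorbing.
\begin{enumerate}
\item Under both actions, $s_0$ leads to $\rho_1,\dots,\rho_d$.
\item Under both actions, $\rho_c$ leads to $\langle c,q_{\mathrm{in}},0,0\rangle$,
$\langle c,q_{\mathrm{in}},0,1\rangle$, and all $[i,j]$ with $\kappa(u_i)_j=c$.
\item A data state $[i,j]$ stays in place under $\tick$, and leads to $[i-1,j]$ under $\go$.
\item Let $e<J-1$. Under $\tick$, the state $[1,j,e]$ leads to $[1,j,e+1]$, and
$\langle c,q,e,o\rangle$ leads to $\langle c,q,e+1,0\rangle$, $\langle c,q,e+1,1\rangle$ and
$\rho_c$.
\item Let instruction $e$ be $(q,g,g',q_0,q_1)$. Under $\go$, the state $[1,j,e]$ leads to
$\rho_{\kappa(g)_j}$. The state $\langle c,q,e,o\rangle$ leads to $\langle c,q_0,0,0\rangle$,
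$\langle c,q_1,0,1\rangle$, $\rho_c$, and all $[L,j]$ with $\kappa(g')_j=c$.
\end{enumerate}
For each colour $c$, the reward $r_c$ is $0$ in the sink and in all restart states other
than $\rho_c$. It is $1$ in all other states. The formula is $\xi_1\vee\dots\vee\xi_d$.

For $d=2$ we also define $G^+(\Q,u)$. It differs in two ways. The state $\rho_2$ has the
additional successors $\langle1,q_{\mathrm{in}},0,0\rangle$ and
$\langle1,q_{\mathrm{in}},0,1\rangle$, and the objective is $\limavgone$ for the single reward
$r_1$. Under honest play in $G^+$, the symbols $0$, $1$ and $2$ mean absent, recurrent and
transient, respectively.

For fixed $\Q$ and $\kappa$, both POMDPs have $LB+O(1)$ states.

\smallskip\noindent{\bf Configurations.}
A \emph{configuration} is a tuple $\chi=(q,g_1\cdots g_L,e,o)$. After $\#$, one arbitrary
action and an observation $o\in\{0,1\}$ produce the configuration
$(q_{\mathrm{in}},u,0,o)$. A further action and an observation $o'\in\{0,1\}$ update $\chi$ as
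follows.
\begin{itemize}
\item The action $\tick$ is \emph{admissible} if $e<J-1$. It gives
$(q,g_1\cdots g_L,e+1,o')$.
\item The action $\go$ is \emph{admissible} if instruction $e$ has the form
$(q,g,g',q_0,q_1)$. It gives $(q_{o'},g_2\cdots g_Lg',0,o')$. We call it a \emph{lie} if
$g\neq g_1$.
\end{itemize}
For a colour $c$ let
\[
X_c(\chi)=\{\langle c,q,e,o\rangle\}\cup\{[1,j,e]\mid\kappa(g_1)_j=c\}
\cup\{[i,j]\mid i\geq2,\ \kappa(g_i)_j=c\}.
\]
The following properties are read off from the transitions. They hold whether or not
the action is a lie.
\begin{enumerate}
\item[(P1)] For $o\in\{0,1\}$ we have $\post(\{\rho_c\},a,o)=X_c(q_{\mathrm{in}},u,0,o)$.
The one exception is that in $G^+$, for $c=2$, the set also contains
$\langle1,q_{\mathrm{in}},0,o\rangle$. The observation $\#$ cannot directly follow a restart
state.
\item[(P2)] If $a$ is admissible and takes $\chi$ to $\chi'$ on $o'\in\{0,1\}$, then
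$\post(X_c(\chi),a,o')=X_c(\chi')$. The control state of $X_c(\chi)$ has a transition to
that of $X_c(\chi')$.
\item[(P3)] If $a$ is admissible, then $\post(X_c(\chi),a,\#)$ consists of $\rho_c$, reached
from the control state, and, if $a=\go$, the states $\rho_{\kappa(g)_j}$ for the $j$ with
$\kappa(g_1)_j=c$.
\item[(P4)] An inadmissible action takes the control states to the sink.
\item[(P5)] If only admissible actions are played, then from every state of $X_c(\chi)$ one
of $\rho_0,\dots,\rho_d$ is reached with positive probability.
\end{enumerate}
For (P5), a control state can restart at once. While the process is in data or head
states, $\#$ is not observed and $\go$ is played at least once in every $J$ steps. So it
leaves these states, through a head state, within $LJ$ steps.

\begin{lemma}\label{lem:honest}
If the controller wins $\Q$ from $(q_{\mathrm{in}},u)$, then $G(\Q,u)$ has a finite-memory
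almost-sure winning strategy. For $d=2$, so does $G^+(\Q,u)$.
\end{lemma}
\begin{proof}
The strategy stores the configuration and resets it on $\#$. In each position it executes
an instruction for which both successor positions are winning. All its actions are
admissible, and none is a lie. By (P1)--(P3) the sink is never reached. By (P5) every
recurrent class contains a restart state.

In $G$, the next restart state after $\rho_c$ is again $\rho_c$. So each recurrent class
contains only one restart state $\rho_c$, and it satisfies $\xi_c$. In $G^+$, the next restart
state after $\rho_1$ is $\rho_1$, while $\rho_1$ can always be reached from $\rho_2$ in two
steps. So no recurrent class contains $\rho_2$, and each satisfies $\xi_1$.
Lemma~\ref{lem:chain} applies in both cases.
\end{proof}

\begin{lemma}\label{lem:sound}
If $G(\Q,u)$, or $G^+(\Q,u)$, has a finite-memory almost-sure winning strategy, then the
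controller wins $\Q$ from $(q_{\mathrm{in}},u)$.
\end{lemma}
\begin{proof}
Let $\sigma$ be such a strategy. The sink is unreachable under $\sigma$, so it lies in the
belief of no node. By (P1)--(P4) and induction along any path of the node graph, $\sigma$
plays only admissible actions, and each belief after the first is either
$\{\rho_1,\dots,\rho_d\}$ or $\bigcup_cX_c(\chi)$ for the current configuration $\chi$. We call
nodes with the former belief \emph{restart nodes}.

Fix a bottom SCC $\mathcal B$ of the node graph. By (P3) it contains restart nodes.
A \emph{round} is a path in $\mathcal B$ from a restart node to the next restart node.
After its first step, a round can be ended at any action by the observation $\#$.
For a colour $c$ let
\[
K_c=\{(\rho_c,v)\mid v\text{ is a restart node in }\mathcal B\}.
\]
By following the control states of colour $c$, we can lift every round to a path of
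$G_\sigma$ from $\rho_c$ to $\rho_c$. Since $\mathcal B$ is strongly connected, the members of
$K_c$ are mutually reachable.

\smallskip\noindent{\em Changes of colour lie on cycles.}
Consider an action $\go$ in a round, with head letter $g_1$ and announced letter $g$.
If $\kappa(g_1)_j\neq0$, then $\kappa(g)_j\neq0$, since otherwise (P3) would make the sink
reachable. The two codewords have equally many zeros, so their zeros are in the same
places. For each remaining $j$, draw an arc from $\kappa(g_1)_j$ to $\kappa(g)_j$. Among these
arcs, every colour has in-degree and out-degree $B/(d+1)$. Hence each arc lies on a cycle.

Let $\Delta$ be the directed graph on the colours formed by these arcs, over all actions
$\go$ in all rounds. Then no arc leaves an SCC of $\Delta$. An arc $c\to c'$ gives a path
from $K_c$ to $K_{c'}$ in $G_\sigma$: end the round at the corresponding $\go$ and use
(P1)--(P3).

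\smallskip\noindent{\em No round contains a lie.}
Suppose that one does. Since $\kappa$ is injective, $\Delta$ then has an arc between different
colours, and hence an SCC $D$ with at least two colours. The members of
$K=\bigcup_{c\in D}K_c$ are mutually reachable.

Every pair $(\rho_{c'},v)$ reachable from $K$ belongs to $K$. In $G$ this follows from
(P1)--(P3), as no arc leaves $D$. In $G^+$ it holds because $D$ contains both colours.
By (P5), every pair reachable from $K$ can therefore return to $K$. So $K$ lies in one
recurrent class. This class contains two different restart states, and thus every reward
function takes the value $0$ in it. This contradicts Lemma~\ref{lem:chain}.

\smallskip\noindent{\em The controller wins.}
Let $U$ be the set of positions of $\Q$ that occur in configurations of rounds. It contains
$(q_{\mathrm{in}},u)$. From an occurrence of a position in $U$, continue with the observation
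$0$ until $\go$ is played. This takes at most $J$ steps. The action is admissible and is not
a lie, so its instruction is a legal choice in $\Q$. Both observations $0$ and $1$ can
follow, so both successor positions are in $U$. The controller can thus keep the play in
$U$ forever.
\end{proof}

\begin{remark}[Deterministic observations]\label{rem:split}
Split each data state and head state into two copies, emitting $0$ and $1$ respectively,
and divide the incoming probability equally between them. Every strategy then produces the
same law of observations, actions and rewards as before. If the original POMDP has $n$
states, the new one has deterministic observations, width at most $n$, and at most $2n$
states.
\end{remark}

\subsection{Diagonalization}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\varepsilon\in(0,1)$. Consider POMDPs with two actions, three observations, and Boolean
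rewards that depend only on the state.
\begin{enumerate}
\item Let $\alg$ be a deterministic algorithm that decides whether such a POMDP has a
finite-memory almost-sure winning strategy for $\limavgone$. For all large $n$, there is an
instance with at most $n$ states on which $\alg$ takes at least $(3-\varepsilon)^n$ steps.
\item For each fixed $d\geq2$, the same holds for the formula $\xi_1\vee\dots\vee\xi_d$, with
the bound $(d+1-\varepsilon)^n$.
\end{enumerate}
Both statements also hold for deterministic observations, with instances of width at most
$n$ that have at most $2n$ states.
\end{theorem}
\begin{proof}
For the first item let $d=2$ and use $G^+$; for the second use $G$. For deterministic
observations, apply Remark~\ref{rem:split} to every POMDP built below.

\smallskip\noindent{\em Choice of the code.}
The words in $\{0,\dots,d\}^B$ fall into at most $(B+1)^{d+1}$ classes according to how often
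each symbol occurs. The balanced class is the largest. Hence $\Gamma_\beta$ has a balanced
code for
\[
\beta=\lfloor B\log(d+1)-(d+1)\log(B+1)\rfloor-2 .
\]
Fix a multiple $B$ of $d+1$ so large that $2^{\beta/B}>d+1-\varepsilon$, and fix such a code.

\smallskip\noindent{\em The hard instances.}
Define a program $P$ as follows. On input $(1^b,y)$, it reads $y$ as the description of a
queue game $\Q_y$ over $\Gamma_\beta$, and rejects if $y$ is malformed or $|y|>\log b$. It
builds the POMDP for $\Q_y$ and $u(b,y)$, runs $\alg$ on it, and accepts iff $\alg$ answers
yes. The construction takes $b^{O(1)}$ steps. The words of $\alg$ have $b^{O(1)}$ bits on this
input, so $P$ needs at most $b^{O(1)}$ steps for each step of $\alg$.

Let $\Q$ be the queue game that Theorem~\ref{thm:queue} gives for $P$ and $\beta$. Let $y$ be
its description. This is a fixed string, so $|y|\leq\log b$ for large $b$. Let $G_b$ be the
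POMDP that $P$ builds on input $(1^b,y)$. By Lemmas~\ref{lem:honest} and~\ref{lem:sound} and
Theorem~\ref{thm:queue}, for large $b$,
\[
G_b\text{ is a yes-instance}\iff
P\text{ does not accept }(1^b,y)\text{ within }2^b/b^{c_P}\text{ steps}.
\]
Since $\alg$ is correct, $P$ accepts $(1^b,y)$ iff $G_b$ is a yes-instance. These two
equivalences would contradict each other if $P$ halted within $2^b/b^{c_P}$ steps.
Therefore $P$ runs longer, and $\alg$ takes at least $2^b/b^{O(1)}$ steps on $G_b$.

\smallskip\noindent{\em Counting states.}
Before any splitting, $G_b$ has $LB+O(1)=(B/\beta)b+O(\sqrt b)$ states. Given $n$, take the
largest $b$ for which this number is at most $n$. Then $b\geq(\beta/B)n-O(\sqrt n)$. So for
large $n$, the number of steps of $\alg$ on $G_b$ is at least
\[
2^{(\beta/B)n-O(\sqrt n)}\geq(d+1-\varepsilon)^n .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:final}
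The following assertions hold for deterministic algorithms that decide finite-memory
almost-sure winning.
\begin{enumerate}
\item For each of $\limavgone$, coB\"uchi, parity and Streett objectives, the infimum of the
numbers $a$ for which time $a^k$ times a polynomial suffices at width $k$ is exactly~$3$.
This holds for random and for deterministic observations. For random observations it also
holds with $|S|$ in place of $k$.
\item For a disjunction of $d\geq2$ qualitative constraints, and for Rabin objectives with
$d\geq2$ pairs, the corresponding infimum lies in $[d+1,d+2]$.
\item If $d$ is part of the input, then neither problem in the second item can be solved in
time $2^{O(|S|+|\act|)}$ times a polynomial, even with deterministic observations.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Remark~\ref{rem:omega}. The
instances of Theorem~\ref{thm:lower} have length polynomial in $n$, and their rewards are
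Boolean functions of the state. By Remark~\ref{rem:omega}, each of their constraints is a
coB\"uchi condition. A coB\"uchi condition is a parity condition and a Streett condition, and
a disjunction of $d$ of them is a Rabin condition with $d$ pairs. This gives the lower bounds
in the first two items. An algorithm as in the third item would solve the instances of
Theorem~\ref{thm:lower} in time $a^n$ for large $n$, with a constant $a$ independent of $d$.
This is impossible for $d>a$.
\end{proof}

\section{Conclusion}
We determined how far the algorithm of~\cite{CC13} for finite-memory almost-sure winning
with qualitative constraint can be improved. The number of actions can be removed from the
exponent, and the base can be lowered to~3 in terms of the width, or of the number of states.
The same base suffices for all parity and Streett objectives. No deterministic algorithm
achieves a smaller base in terms of the width, or in terms of the number of states when
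observations may be random. For disjunctions of constraints, no fixed base suffices.

Three questions remain open: the exact base in $[d+1,d+2]$ for a disjunction of $d\geq2$
constraints; the exact base in $[\sqrt3,3]$ in terms of the total number of states when
observations are deterministic; and whether the lower bounds hold for randomized algorithms,
to which our diagonalization does not apply.

\end{document}
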